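# Accelerated Log-Concave Sampling from a Cold Start: A Compensated Chebyshev Recurrence Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a strongly log-concave density using gradient queries is the sampling counterpart of smooth convex minimization. In dimension $d$ with condition number $\kappa$, the accelerated high-accuracy rate $\tilde O(\sqrt\kappa\,d^{1/4})$ is known from a warm start, that is, from an initial law already within constant Rényi divergence of the target. We attain this rate without a warm start. Given only an approximate minimizer of the potential, our algorithm reaches total variation error $\varepsilon$ with $O(\sqrt\kappa\,d^{1/4}\log^4(d\kappa/\varepsilon))$ gradient queries in expectation. It runs a nonlinear three-term Chebyshev recurrence, evaluates each step on a small random subset of times, and compensates the resulting deviation inside a Gaussian vector that the state already contains. We control relative entropy by applying the symmetrized Talagrand inequality to a time-averaged law.

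## 1 Introduction

Log-concave sampling is a basic operation in Bayesian inference, private learning and diffusion-based generation. The task is to draw from $P_f\propto e^{-f}$ on $\mathbb R^d$, where $mI\preceq\nabla^2f\preceq LI$, using queries to $\nabla f$. Write $\kappa=L/m$. For minimization, Nesterov's method lowers the cost from $\tilde O(\kappa)$ to $\tilde O(\sqrt\kappa)$, and the starting point enters only through a logarithm.

For sampling, the starting point has mattered much more. The proximal sampler needs no warm start, but uses $\tilde O(\kappa\sqrt d)$ queries [2, 3, 4]. Chen, Chewi, Lu and Zhang [5] obtained $\tilde O(\sqrt\kappa\,d^{1/4})$ when the initial Rényi divergence is $O(1)$. A Gaussian placed at the minimizer, however, can have divergence of order $d\log\kappa$. The procedure announced in [5] for producing a warm start costs $\tilde O(\kappa^{7/6}d^{1/6})$, which loses the acceleration. This leaves a question open: *is the rate $\tilde O(\sqrt\kappa\,d^{1/4})$ attainable from a cold start?*

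We prove that it is. Our design has a parallel in the work of Yang, Li, Liao, Lin and Wang on graph propagation [1]. They execute a Chebyshev recurrence on a small subset of nodes, and add a compensation term that stops the recurrence from amplifying the omitted part. In sampling, the expensive object is a force integral along a trajectory, and we evaluate it at a small subset of times. The omitted part is now unknown, so it cannot be added back. We compensate it in distribution instead. Our contributions are as follows.

**An entropy bound for the recurrence.** Two one-step conditions imply that the recurrence halves relative entropy, up to a small additive term, in an accelerated number of steps (Theorem 3.3). The conditions require neither reversibility nor exact invariance.

**A compensated push.** We show how to shift a Gaussian vector by an unknown vector, given unbiased estimates of the shift (Lemma 4.3). The procedure adds no isotropic noise, and it creates almost no relative entropy even when its input is far from Gaussian.

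**Acceleration from a cold start.** Together these give the stated complexity (Theorem 4.5), with no assumption on third derivatives. The power $\sqrt\kappa$ matches the lower bound $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ for Gaussian targets [6]. We do not claim that the power of $d$ is optimal.

## 2 Preliminaries

### 2.1 Notations

Let $f\in C^2(\mathbb R^d)$ and $0<\varepsilon<1/2$. We are given $x_{\rm init}$ with $f(x_{\rm init})-\min f\le d$. Nesterov's method finds such a point with $\tilde O(\sqrt\kappa)$ queries. Arithmetic is exact.

For a small universal constant $c_0$, and then a large universal constant $C_0$, set
$$
\Lambda=\lceil C_0\log(d\kappa/\varepsilon)\rceil,\quad \delta=e^{-\Lambda},\quad \theta=\frac1{120\Lambda},\quad \eta=\frac{\theta}{6\sqrt\Lambda},
$$
$$
\beta=\frac{c_0}{\Lambda^2\sqrt d},\quad \alpha=\frac\beta\kappa,\quad p=\sqrt\alpha,\quad q=\frac p{152}.
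$$
We work with $U(x)=f(\sqrt{\beta/L}\,x)$, so that $\alpha I\preceq\nabla^2U\preceq\beta I$. Let $\gamma=N(0,I)$, and define
$$
\mu(x,s,y)\propto\exp\big(-U(x)-|s-x|^2-|y-s|^2\big).
$$
Superscripts denote marginals. The rescaled target is $\mu^X$, and $\mu^Y=\mu^X*\gamma\propto e^{-V}$. Under $\mu$:

- Given $y$, the point $x$ has law $\nu_y\propto e^{-U(x)-|x-y|^2/2}$.
- The vector $r=2s-x-y$ has law $\gamma$ and is independent of $(x,y)$.
- Given $s$, we have $y\sim N(s,I/2)$, independently of $x$.
- The law $\mu(s\mid y)$ is $2$-strongly log-concave, with mean $y-\nabla V(y)/2$.

For a law $\omega$ of $(s,y)$, put
$$
K_S(\omega)=\mathbb E\,\mathrm{KL}\big(\omega(s\mid y)\,\|\,\mu(s\mid y)\big),\qquad
K_Y(\omega)=\mathbb E\,\mathrm{KL}\big(\omega(y\mid s)\,\|\,\mu(y\mid s)\big).
$$

We use standard facts about a $\lambda$-strongly log-concave law $\nu$: the Poincaré inequality, Gaussian concentration, and Talagrand's inequality $W_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu)/\lambda$. Since $V$ is $\alpha/(1+\alpha)$-strongly convex,
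$$
W_2^2(\rho,\mu^Y)\le 4p^{-2}\,\mathrm{KL}(\rho\|\mu^Y). \tag{1}
$$
We also use the variational formula $\log\mathbb E_\nu e^g=\sup_\rho\{\mathbb E_\rho g-\mathrm{KL}(\rho\|\nu)\}$ and the following result.

**Theorem 2.1 (Fathi [7]).** *If $\rho$ is centered and $\rho'$ is arbitrary, then $W_2^2(\rho,\rho')\le2\,\mathrm{KL}(\rho\|\gamma)+2\,\mathrm{KL}(\rho'\|\gamma)$.*

### 2.2 Existing Solutions and Their Limitations

**Resampling-based methods** alternate independent draws from the conditional laws of an augmented target [2]. Their motion is diffusive and takes order $1/\alpha$ steps. Each draw is cheap by the rejection methods of [3, 8]. We include the version we need.

**Lemma 2.2.** *For $h\in\{1/2,1\}$ and $w\in\mathbb R^d$, one can sample from the density proportional to $e^{-U(x)-|x-w|^2/(2h)}$, within total variation $O(\delta)$, using $O(\log(2+|\nabla U(w)|))$ expected queries.*

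*Proof.* Iterating the contraction $c\mapsto w-h\nabla U(c)$ from $w$ gives a point $c$ whose image $c'$ satisfies $|c-c'|\le1$. In the variable $x=c'+\sqrt hZ$, the target is proportional to $e^{-W(Z)}\gamma(dZ)$, where
$$
W(Z)=U(c'+\sqrt hZ)-\sqrt h\langle\nabla U(c),Z\rangle,\qquad|\nabla W(Z)|\le\beta(1+|Z|).
$$
Draw independent $Z,Z'\sim\gamma$. Set $Z_t=Z\cos t+Z'\sin t$ and $B_t=\frac\pi2\langle\nabla W(Z_t),\dot Z_t\rangle$. For uniform $t\in[0,\pi/2]$ we have $\mathbb E_tB_t=W(Z')-W(Z)$.

Let $\bar B_t$ be $B_t$ clipped to $[-1,1]$. Draw a Poisson(2) number of uniform times, and accept $Z$ if each passes a coin of bias $(1+\bar B_t)/2$. Otherwise repeat. The acceptance probability is $e^{\mathbb E_t\bar B_t-1}\ge e^{-2}$.

The weights $e^{\mathbb E_tB_t}$ would give the exact target, and their mean is at least one. By Jensen's inequality,
$$
\mathbb E\big|e^{\mathbb E_tB_t}-e^{\mathbb E_t\bar B_t}\big|\le\mathbb E\big[e^{|B_t|}1_{|B_t|>1}\big]\le e^{1-\Lambda}\,\mathbb Ee^{\Lambda|B_t|}.
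$$
As $Z_t$ and $\dot Z_t$ are independent Gaussians, the last expectation is at most $2\,\mathbb E\exp(\pi^2\Lambda^2\beta^2(1+|Z|)^2/8)\le4$. ∎

Until Theorem 4.5 we treat these conditional draws as exact.

**Reflection-based methods** carry momentum from step to step. The sampler of [5] reflects one variable and moves the other through half an oscillation, corrected by bounces. It takes $\tilde O(1/\sqrt\alpha)$ steps. Its analysis is in $L^2$, and its bounce count is estimated at equilibrium. Both arguments rely on a warm start.

## 3 A Chebyshev Sampling Method

This section defines the recurrence, proves that it accelerates, and describes an exact but expensive way to run it.

### 3.1 A Three-Term Recurrence for Sampling

Suppose first that $U$ is quadratic and centered, so that $\mathbb E_\mu[s\mid y]=Py$ for a matrix $0\prec P\prec I$. Reflect each variable through its conditional mean: $s\leftarrow2Py-s$ and $y\leftarrow2s-y$. The alternating sequence of values of $s$ and $P^{1/2}y$ then obeys the Chebyshev recurrence $r_{k+1}=2P^{1/2}r_k-r_{k-1}$.

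For general $U$, the reflection of $y$ still preserves $\mu$. The reflection of $s$ needs a substitute.

**Definition 3.1 (Admissible reflection).** A kernel $(s,y)\mapsto s'$ is *admissible* if the following hold for all $y,u\in\mathbb R^d$ and every law of $s$ with $K=\mathrm{KL}(\operatorname{law}(s)\|\mu(\cdot\mid y))<\infty$:
$$
\mathrm{KL}\big(\operatorname{law}(s')\,\|\,\mu(\cdot\mid y)\big)\le K+\delta, \tag{A1}
$$
$$
\mathbb E\langle u,2y-s-s'\rangle\ge V(y)-V(y-u)-3\beta(K+1)-\sqrt\delta\,|u|. \tag{A2}
$$

Condition (A2) says that the mean force is an approximate subgradient of $V$.

> **Algorithm 1: One epoch.** Input: $y$.
> 1. Draw $s\sim\mu(s\mid y)$, then redraw $y\sim N(s,I/2)$.
> 2. Draw $k\ge0$ with probability $w_k=q(1-q)^k$.
> 3. Repeat $k$ times:
>    - *S-step.* With probability $p$, redraw $s\sim\mu(s\mid y)$. Otherwise apply an admissible reflection.
>    - *Y-step.* With probability $p$, redraw $y\sim N(s,I/2)$. Otherwise set $y\leftarrow2s-y$.
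> 4. Return $y$.

### 3.2 Why the Recurrence Accelerates

We begin with an inequality for a single joint law. Testing against the Brenier displacement is an idea of Lu [9], who used it for continuous-time Langevin dynamics.

**Lemma 3.2.** *Let $\mathrm{KL}(\omega\|\mu^{SY})<\infty$, and let $T$ be the Brenier map from $\omega^Y$ to $\mu^Y$. Put $u(y)=y-T(y)$ and $a(s)=\mathbb E_\omega[y-s\mid s]$. Then*
$$
\mathrm{KL}(\omega^Y\|\mu^Y)\le\mathbb E_\omega\big[V(y)-V(y-u)-2\langle u,y-s-a\rangle\big]+2K_Y(\omega).
$$

*Proof.* Let $\mathsf h$ denote differential entropy. Finite relative entropy makes the second moments, $\mathsf h(y)$ and $\mathsf h(y\mid s)$ finite. Since $Ty\sim\mu^Y$,
$$
\mathrm{KL}(\omega^Y\|\mu^Y)=\mathbb E[V(y)-V(Ty)]+\mathsf h(Ty)-\mathsf h(y).
$$
Data processing gives $I(Ty;s)\le I(y;s)$, that is,
$$
\mathsf h(Ty)-\mathsf h(y)\le\mathsf h(Ty\mid s)-\mathsf h(y\mid s).
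$$
Given $s$, the vector $z=y-s-a$ is centered. The map $z\mapsto Ty$ is the gradient of a convex function, so it is an optimal transport. Apply Theorem 2.1 to $\sqrt2z$ and $\sqrt2\,Ty$, cancel the second moments, and average over $s$:
$$
\mathsf h(z\mid s)+\mathsf h(Ty\mid s)\le2\,\mathbb E\langle z,Ty\rangle+d\log\pi.
$$
Because $\mathbb E\langle z,y\rangle=\mathbb E|z|^2$, this gives
$$
\mathsf h(Ty\mid s)-\mathsf h(y\mid s)\le-2\,\mathbb E\langle u,z\rangle+2\Big(\mathbb E|z|^2-\mathsf h(z\mid s)+\tfrac d2\log\pi\Big).
$$
The bracket equals $K_Y(\omega)-\mathbb E|a|^2$. ∎

**Theorem 3.3.** *Let $Q$ be the kernel of Algorithm 1. For every law $\rho$,*
$$
\mathrm{KL}(\rho Q\|\mu^Y)\le\tfrac12\mathrm{KL}(\rho\|\mu^Y)+7\beta.
$$
*Moreover, $\mathrm{KL}(\mu^YQ\|\mu^Y)\le\delta/q$.*

*Proof.* Run the loop indefinitely. Let $\omega_0$ be the law after line 1, and let $\omega_1,\omega_2,\dots$ be the laws after the successive S-steps and Y-steps. Put $E_j=\mathrm{KL}(\omega_j\|\mu^{SY})$. Then $E_0\le\mathrm{KL}(\rho\|\mu^Y)$, which we may assume finite.

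The chain rule, convexity and (A1) give
$$
E_{2k+1}\le E_{2k}-pK_S(\omega_{2k})+\delta,\qquad E_{2k+2}\le E_{2k+1}-pK_Y(\omega_{2k+1}). \tag{2}
$$
In particular $E_{2k}\le E_0+k\delta$, which proves the second claim.

Define $\bar K_S=\sum_kw_kK_S(\omega_{2k})$, $\bar K_Y=\sum_kw_kK_Y(\omega_{2k+1})$ and $\bar K=\bar K_S+\bar K_Y$. Summing (2) against the decreasing weights $w_k$ yields
$$
p\bar K\le qE_0+\delta. \tag{3}
$$
We apply Lemma 3.2 to $\bar\omega=\sum_kw_k(\omega_{2k}+\omega_{2k+1})/2$, whose $y$-marginal is $\rho Q$. Write $H=\mathrm{KL}(\rho Q\|\mu^Y)$, and let $\|\cdot\|$ be the $L^2(\bar\omega)$ norm.

*The Y-steps cancel the current.* Let $a_j(s)=\mathbb E_{\omega_j}[y-s\mid s]$. Then $a_0=0$ and $a_{2k+2}=-(1-p)a_{2k+1}$. Also $\omega^S_{2k+2}=\omega^S_{2k+1}$. Therefore
$$
a\,\bar\omega^S=(p+q-pq)\sum_k\frac{w_k}2\,a_{2k+1}\,\omega_{2k+1}^S.
$$
Since $\mathbb E_{\omega_j}|a_j|^2\le K_Y(\omega_j)$, Jensen's inequality gives $\|a\|^2\le2p^2\bar K_Y$. The functional $K_Y$ is convex, vanishes at $\omega_0$, and does not increase in a Y-step. Hence $K_Y(\bar\omega)\le\bar K_Y$.

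*The S-steps supply the force.* For the step from $\omega_{2k}$ to $\omega_{2k+1}$,
$$
(\mathbb E_{\omega_{2k}}+\mathbb E_{\omega_{2k+1}})\langle u,y-s\rangle=\mathbb E\langle u,2y-s-s'\rangle.
$$
Condition on $y$, and let $K(y)$ be the conditional relative entropy of $s$. On the reflection branch use (A2). On the resampling branch, Talagrand's inequality shows that the mean of $2y-s-s'$ is within $\sqrt{K(y)}$ of $\nabla V(y)$. Convexity of $V$ and Cauchy–Schwarz then give
$$
\mathbb E_{\bar\omega}\big[V(y)-V(y-u)-2\langle u,y-s\rangle\big]\le3\beta(\bar K_S+1)+\Big(\sqrt\delta+p\sqrt{\bar K_S}\Big)\|u\|.
$$

*Combining the bounds.* By (1), $\|u\|\le2\sqrt H/p$. Also $p\sqrt{\bar K_S}+2\|a\|\le3p\sqrt{\bar K}$. Lemma 3.2 now yields
$$
H\le2\bar K+3\beta+2\sqrt H\Big(\frac{\sqrt\delta}p+3\sqrt{\bar K}\Big)\le\frac H2+38\bar K+3\beta+\frac{4\delta}{p^2}.
$$
With (3), $H\le E_0/2+6\beta+84\delta/p^2\le E_0/2+7\beta$. ∎

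### 3.3 An Exact Reflection

We use a half oscillation, as in [5], but with the true Hamiltonian flow. Given $(s,y)$, draw $x\sim\mu(x\mid s)$ and $v\sim\gamma$, and solve
$$
\ddot x_t=-(x_t-y)-\nabla U(x_t),\qquad(x_0,\dot x_0)=(x,v).
$$
This flow preserves $\nu_y\otimes\gamma$. Variation of constants gives
$$
x_\pi=2y-x-\Phi,\qquad\Phi=\int_0^\pi\nabla U(x_t)\sin t\,dt. \tag{4}
$$
Negating $r=2s-x-y$ produces $s'=(x_\pi+y-r)/2=2y-s-\Phi/2$.

With $K$ as in Definition 3.1, the relative entropy of $(x,v,r)$ with respect to $\nu_y\otimes\gamma\otimes\gamma$ is exactly $K$. Thus (A1) holds, and
$$
\mathrm{KL}(\operatorname{law}(x_t)\|\nu_y)\le K\quad\text{for all }t. \tag{5}
$$
Condition (A2) follows from the next lemma. For fixed $y,u$, define the *surplus*
$$
\Gamma(x)=\langle u,\nabla U(x)\rangle-V(y)+V(y-u),
$$
and let $\Gamma_-$ be its negative part.

**Lemma 3.4.** *For every law $\rho$, $\ \mathbb E_\rho\Gamma_-\le2\beta\,(\mathrm{KL}(\rho\|\nu_y)+1)$.*

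*Proof.* Put $g(x)=U(x)-U(x-u)$ and $\nu'\propto e^g\nu_y$. Then
$$
V(y)-V(y-u)=\log\mathbb E_{\nu_y}e^g=\mathbb E_{\nu'}g-\mathrm{KL}(\nu'\|\nu_y).
$$
Expand around $x$, bounding $U(x')$ above by smoothness and $U(x'-u)$ below by convexity:
$$
g(x')\le\langle u,\nabla U(x)\rangle+\tfrac\beta2|x-x'|^2.
$$
Couple $x\sim\rho$ and $x'\sim\nu'$ optimally. Talagrand's inequality gives $\mathbb E|x-x'|^2\le4\,\mathrm{KL}(\rho\|\nu_y)+4\,\mathrm{KL}(\nu'\|\nu_y)$. As $2\beta\le1$, we get $\mathbb E_\rho\Gamma\ge-2\beta\,\mathrm{KL}(\rho\|\nu_y)$ for every $\rho$.

The variational formula now gives $\mathbb E_{\nu_y}e^{-\Gamma/(2\beta)}\le1$, so $\mathbb E_{\nu_y}e^{\Gamma_-/(2\beta)}\le2$. A second use of the formula proves the claim. ∎

## 4 A Compensated Chebyshev Push Method

Integrating the flow to inverse-polynomial accuracy is too expensive. We therefore estimate $\Phi$ from a few gradients and compensate the deviation.

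### 4.1 Subset Evaluation of the Recurrence

Fix $(x,v,y)$. Put $R=|x-y|+|v|+|\nabla U(y)|$, $G=\nabla U-\nabla U(y)$, and
$$
\ell_t=y+(x-y)\cos t+v\sin t-(1-\cos t)\nabla U(y).
$$
The exact path satisfies $x_t=\ell_t-\int_0^t\sin(t-t')G(x_{t'})\,dt'$. Define $x^N_t$ by the same equation with $G(x_{t'})$ replaced by $G(x^N_{\lfloor t'\rfloor})$, where $\lfloor t'\rfloor$ rounds down to a multiple of $\pi/N$.

Let $N_0$ be the least power of two that is at least $\max\{1,160\beta R/\eta\}$, and let $N_j=2^jN_0$. For uniform $\xi\in[0,1]$, set
$$
\Phi_j=\frac2{N_j}\sum_{i=0}^{N_j-1}\nabla U\big(x^{N_j}_{t_i}\big),\qquad t_i=\arccos\Big(1-\frac{2(i+\xi)}{N_j}\Big).
$$
A uniformly chosen $t_i$ has density $\frac12\sin t$. Computing $\Phi_j$ takes $O(N_j)$ queries.

Following the debiasing method of [10], draw a level $j\ge1$ with probability $2^{-j}$ and return
$$
\hat\Phi=\Phi_0+2^j(\Phi_j-\Phi_{j-1}). \tag{6}
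$$
The law of $\hat\Phi$ depends only on $(x,v,y)$.

**Lemma 4.1.** *We have $\sup_t|x^{N_j}_t-x_t|\le2^{-j}\eta/8$ and $|\Phi_j-\Phi|\le2^{-j}\eta/8$. Consequently $\mathbb E\hat\Phi=\Phi$ and $|\hat\Phi-\Phi|\le\eta/2$. For fixed $N$, both $x_t-\ell_t$ and $x_t^N-\ell_t$ are $3\beta$-Lipschitz in $(x,v)$.*

*Proof.* We have $|G(x')|\le\beta|x'-y|$, $|\ell_t-y|\le2R$ and $|\dot\ell_t|\le R$. The kernels $\sin$ and $\cos$ have absolute integral at most $2$ on $[0,\pi]$. Hence $|x_t-y|\le3R$ and $|\dot x_t|\le2R$.

The uniform path error $\Delta$ satisfies $\Delta\le2\beta(\Delta+2\pi R/N)$, so $\Delta\le20\beta R/N$. The function $t\mapsto\nabla U(x_t)$ has total variation at most $2\pi\beta R$. Thus the quadrature error is at most $4\pi\beta R/N+2\beta\Delta\le20\beta R/N$. The claims about (6) follow by telescoping and the triangle inequality.

Finally, the largest Lipschitz constant $M$ along either path satisfies $M\le1+2\beta M$. So $M\le3/2$, and the integral term is $3\beta$-Lipschitz. ∎

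The approximate paths also see little more surplus than the exact path.

**Lemma 4.2.** *Fix $s,y,u$, a time $t$ and a level $j\ge0$. Over $x\sim\mu(x\mid s)$ and $v\sim\gamma$,*
$$
\mathbb E|\Gamma(x_t^{N_j})|\le5\,\mathbb E|\Gamma(x_t)|+\sqrt\delta\,|u|.
$$

*Proof.* The vector $z=(x,v)$ has density $e^{-\phi}$ with $I\preceq\nabla^2\phi\preceq3I$.

*A fixed resolution $N$.* Let $B=(\cos t\,I,\ \sin t\,I)$, so that $BB^\top=I$ and $\ell_t=Bz+\text{const}$. Define
$$
\Psi_1(z)=z+B^\top(x_t^N-\ell_t),\qquad\Psi_2(z)=z+B^\top(x_t-\ell_t).
$$
By Lemma 4.1 these are $C^1$ diffeomorphisms. Write $\Psi_2^{-1}\circ\Psi_1=\mathrm{id}+\psi$. Then
$$
x_t^N(z)=x_t(z+\psi(z)),\qquad\operatorname{Lip}(\psi)\le9\beta,\qquad|\psi|\le2|x^N_t-x_t|.
$$
For $|b|\le4\Lambda$, let $J_b=e^{\phi(z)-\phi(z+b\psi)}\det(I+b\nabla\psi)$. Changing variables gives
$$
\mathbb EJ_b=1,\qquad\mathbb E\big[|\Gamma(x^N_t)|J_1\big]=\mathbb E|\Gamma(x_t)|. \tag{7}
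$$
Put $Z=\langle\nabla\phi,\psi\rangle-\operatorname{tr}\nabla\psi$. Recall that $|\log\det(I+M)-\operatorname{tr}M|\le\|M\|_F^2$ when $\|M\|\le1/2$. On the event $|\psi|\le\eta$, it follows that
$$
|\log J_b+bZ|\le b^2\big(\tfrac32\eta^2+162\,d\beta^2\big)\le\frac{b^2}{20\Lambda}.
$$
By Markov's inequality, $\log J_{-4\Lambda}\le\Lambda$ except with probability $\delta$. Together with $|\psi|\le\eta$, this forces $Z\le9/20$ and hence $J_1\ge1/2$. Therefore
$$
\mathbb P(|\psi|\le\eta,\ J_1<1/2)\le\delta. \tag{8}
$$

*The random resolution.* The function $R$ is $\sqrt2$-Lipschitz in $z$, so $|R-\mathbb ER|\le3\sqrt\Lambda$ except with probability $\delta$. Since $960\beta\sqrt\Lambda/\eta\le1$, the number $N_j$ takes at most two values on this event.

For each of these values $N$, the event $N_j=N$ implies $|\psi|\le\eta$. By (7) and (8), outside an event of probability at most $3\delta$, the contribution to $\mathbb E|\Gamma(x^{N_j}_t)|$ is at most $4\,\mathbb E|\Gamma(x_t)|$.

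On the exceptional event use $|\Gamma(x_t^{N_j})|\le|\Gamma(x_t)|+\beta\eta|u|$. By the Poincaré inequality, $|\Gamma(x_t)|$ has standard deviation at most $\frac32\beta|u|$. Cauchy–Schwarz bounds this last contribution by $3\delta\,\mathbb E|\Gamma(x_t)|+\sqrt\delta|u|$. ∎

### 4.2 GaussPush: Compensating the Deviation

The exact reflection depends on $\Phi$ only through $r+\Phi$, and $r$ is Gaussian at equilibrium. We seek a computable $D$ such that $r+D-\Phi$ is no farther from Gaussian than $r$.

Let $A=4\Lambda/\theta$ and $\operatorname{sp}(\sigma)=A^{-1}\log(1+e^{A\sigma})$. Note that $A\eta^2\le\theta/8$. Define the smooth clipping function
$$
\chi(\sigma)=\sigma-\operatorname{sp}(\sigma-\theta)+\operatorname{sp}(-\sigma-\theta).
$$
It is odd and increasing, with values in $(-\theta,\theta)$.

> **Algorithm 2: GaussPush.** Input: $r$, and access to independent copies of $\hat\Phi$.
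> 1. Draw a copy $\hat\Phi^\circ$ and set $w=r$. A *direction* is a fresh copy of $\hat\Phi-\hat\Phi^\circ$.
> 2. For each point $\tau$ of a rate-one Poisson process on $[0,1]$, in increasing order:
>    - Draw a direction $F$.
>    - Scan the points $\lambda$ of a rate-two Poisson process on $[0,\infty)$. At each, draw a direction $F'$ and stop with probability $\frac12\big(1+\chi(\langle w+\lambda F-\tau F',F\rangle)\big)$.
>    - Push: $w\leftarrow w+\lambda F$.
> 3. Return $D=\hat\Phi^\circ+w-r$.

**Lemma 4.3.** *Suppose $\mathbb E\hat\Phi=\Phi$ and $|\hat\Phi-\Phi|\le\eta/2$. Algorithm 2 uses $O(1)$ copies in expectation. For all $r,u$,*
$$
\big|\mathbb E[\langle u,D-\Phi\rangle\mid r]\big|\le2\theta\,\mathbb E|\langle u,\hat\Phi-\hat\Phi^\circ\rangle|. \tag{9}
$$
*For every law of $r$,*
$$
\mathrm{KL}(\operatorname{law}(r+D-\Phi)\|\gamma)\le\mathrm{KL}(\operatorname{law}(r)\|\gamma)+\delta. \tag{10}
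$$

*Proof.* Condition on $\hat\Phi^\circ$. Directions have norm at most $\eta$ and mean $\bar F=\Phi-\hat\Phi^\circ$. Set
$$
\sigma_\tau(w,F)=\langle w-\tau\bar F,F\rangle,\qquad c_\tau(w,F)=\mathbb E_{F'}\chi(\langle w-\tau F',F\rangle).
$$
A push stops with hazard $1+c_\tau(w+\lambda F,F)\in[1-\theta,1+\theta]$. This proves the cost bound. It also shows that the mean length of each push, given its direction and the past, is within $2\theta$ of one. Averaging over the Poisson times and over $\hat\Phi^\circ$ proves (9).

For (10), convexity lets us keep $\hat\Phi^\circ$ fixed. Assume the right side is finite.

*Step 1: reversal of paths.* Let $\rho_0,\rho_1$ be the initial and final densities of $w$. Describe a run by its starting point and its marks $(\tau_i,F_i,\lambda_i)$. Let $w_i$ be the position after push $i$, and let $\int_i$ denote integration in $\lambda$ along that push. Relative to Lebesgue measure and the laws of the $F_i$, a run has density
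$$
\rho_0(r)\,e^{-1}\prod_i\big(1+c_{\tau_i}(w_i,F_i)\big)\exp\Big(-\lambda_i-\int_ic\Big).
$$
Consider a second process that starts from $\rho_1$ and runs from $\tau=1$ down to $0$. At $w$ it selects $F$ with intensity $1+c_\tau(w,F)$, and jumps to $w-\lambda F$ with $\lambda\sim\mathrm{Exp}(1)$. Given the marks, the two endpoints differ by a translation. So this process assigns the same run the density
$$
\rho_1(w_{\rm end})\exp\Big(-1-\int_0^1\mathbb E_Fc\,d\tau\Big)\prod_i\big(1+c_{\tau_i}(w_i,F_i)\big)e^{-\lambda_i}.
$$
The relative entropy between these two path laws is nonnegative. Hence
$$
\mathbb E\log\rho_1(w_{\rm end})-\mathbb E\log\rho_0(r)\le\mathbb E\Big[-\sum_i\int_ic+\int_0^1\mathbb E_Fc\,d\tau\Big].
$$
Tracking $\frac12|w-\tau\bar F|^2$ along the run gives
$$
\tfrac12|w_{\rm end}-\bar F|^2-\tfrac12|r|^2=\sum_i\int_i\sigma-\int_0^1\mathbb E_F\sigma\,d\tau.
$$
Since $w_{\rm end}-\bar F=r+D-\Phi$, the increase in relative entropy is at most
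$$
\mathbb E\Big[\sum_i\int_i(\sigma-c)-\int_0^1\mathbb E_F(\sigma-c)\,d\tau\Big]. \tag{11}
$$

*Step 2: one push.* Fix $\tau,w,F$. Let $g(\lambda)$ be the value of $\sigma-c$ at $w+\lambda F$, and let $S(\lambda)$ be the probability that the push is longer than $\lambda$. Pushes occur at rate one, so (11) is at most $\delta$ provided that
$$
\int_0^\infty g(\lambda)S(\lambda)\,d\lambda\le g(0)+\delta. \tag{12}
$$
Write $\sigma(\lambda)=\sigma_0+\lambda|F|^2$. The variable $n=\tau\langle\bar F-F',F\rangle$ has mean zero and satisfies $|n|\le\theta/16$. Therefore $g=g_+-g_-$, where
$$
g_\pm(\lambda)=\mathbb E_{F'}\operatorname{sp}\big(\pm(\sigma(\lambda)+n)-\theta\big).
$$
Since $0\le\operatorname{sp}'\le A\operatorname{sp}$ and $A|F|^2\le\theta/8$, both $\log g_\pm$ are $(\theta/8)$-Lipschitz. The bound $\operatorname{sp}(\sigma)\le e^{A\sigma}/A$ gives two further facts:

- If $\pm\sigma_0\le\theta/2$, then $g_\pm(0)\le\delta/2$.
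- Wherever $\pm\sigma\ge3\theta/8$, we have $\pm c\ge\chi(5\theta/16)\ge\theta/4$.

Consider $g_+$. If $\sigma_0>\theta/2$, the hazard stays at least $1+\theta/4$, so $\int g_+S\le g_+(0)$. Otherwise $\int g_+S\le2g_+(0)\le g_+(0)+\delta/2$.

Consider $g_-$. If $\sigma_0\ge-\theta/2$, then $\int g_-S\ge0\ge g_-(0)-\delta/2$. Otherwise the hazard is at most $1-\theta/4$ for $\lambda\le A$. Since $e^{-A/2}\le\theta/8$,
$$
\int g_-S\ge g_-(0)\int_0^Ae^{-(1-\theta/8)\lambda}\,d\lambda\ge g_-(0).
$$
Subtracting proves (12). ∎

Step 2 is what permits a cold start. Far from equilibrium the hazard is clipped, but clipping still shortens outward pushes and lengthens inward ones. This pays for the loss of exactness.

### 4.3 Theoretical Analysis

> **Algorithm 3: Compensated reflection.** Input: $(s,y)$.
> 1. Draw $x\sim\mu(x\mid s)$ and $v\sim\gamma$, and set $r=2s-x-y$.
> 2. Run GaussPush on $r$ with the estimator (6), obtaining $D$.
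> 3. Return $s'=2y-s-D/2$.

**Lemma 4.4.** *Algorithm 3 is admissible.*

*Proof.* Put $\zeta=r+D-\Phi$. By (4), $s'=(x_\pi+y-\zeta)/2$. Apply (10) conditionally on $(x,v)$. By the chain rule, $(x,v,\zeta)$ has relative entropy at most $K+\delta$ with respect to $\nu_y\otimes\gamma\otimes\gamma$. The map $(x,v,\zeta)\mapsto s'$ sends this reference law to $\mu(s\mid y)$. Data processing gives (A1).

For (A2), let $t$ have density $\frac12\sin t$, and write $\Delta_V=V(y)-V(y-u)$. Then
$$
\mathbb E\langle u,\Phi\rangle=2\Delta_V+2\,\mathbb E\Gamma(x_t).
$$
The weights in $\Phi_j$ sum to two, so Lemma 4.2 gives
$$
\mathbb E|\langle u,\Phi_j\rangle-2\Delta_V|\le10\,\mathbb E|\Gamma(x_t)|+2\sqrt\delta|u|.
$$
Use this in (6) for levels $j\le\Lambda$. By Lemma 4.1, the remaining levels contribute at most $2^{-\Lambda}|u|\le\sqrt\delta|u|$. Thus
$$
\mathbb E|\langle u,\hat\Phi\rangle-2\Delta_V|\le30\Lambda\,\mathbb E|\Gamma(x_t)|+7\Lambda\sqrt\delta|u|.
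$$
The quantity $\mathbb E|\langle u,\hat\Phi-\hat\Phi^\circ\rangle|$ is at most twice this. By (9) and $\theta=1/(120\Lambda)$,
$$
\mathbb E\langle u,D/2\rangle\ge\Delta_V+\mathbb E\Gamma(x_t)-\tfrac12\mathbb E|\Gamma(x_t)|-\sqrt\delta|u|\ge\Delta_V-\tfrac32\mathbb E\Gamma_-(x_t)-\sqrt\delta|u|.
$$
Lemma 3.4 and (5) give (A2). ∎

**The complete sampler.** In the rescaled coordinates, draw $x\sim N(x_{\rm init},I/\beta)$ and $y\sim N(x,I)$. Run $\lceil\log_5(4/\varepsilon)\rceil$ blocks of $\Lambda$ epochs each, using Algorithm 3 as the reflection. Return a draw from $\nu_y$, scaled back.

**Theorem 4.5.** *Let $f\in C^2(\mathbb R^d)$ satisfy $mI\preceq\nabla^2f\preceq LI$, and let $f(x_{\rm init})-\min f\le d$. The sampler can be implemented so that its output is within total variation $\varepsilon$ of $P_f$, and its expected number of gradient queries is*
$$
O\big(\sqrt\kappa\,d^{1/4}\log^4(d\kappa/\varepsilon)\big).
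$$

*Proof.* We first analyze the ideal sampler, which has exact conditional draws and no limit on the level in (6).

*Accuracy.* Smoothness and strong convexity bound the initial relative entropy by $E_*=d+\frac d2\log\kappa$. By Theorem 3.3, the same bound holds after every epoch.

Let $\rho$ be the law of $y$ before a block, and let $\vartheta=\mathrm{TV}(\rho,\mu^Y)$. Suppose $\vartheta\ge\varepsilon/8$. Write $\rho-\mu^Y=\vartheta(\rho_+-\rho_-)$ with mutually singular probability laws $\rho_\pm$. Since $\rho_+\le\rho/\vartheta$ and $\rho_-\le\mu^Y/\vartheta$,
$$
\mathrm{KL}(\rho_\pm\|\mu^Y)\le\frac{E_*+1}\vartheta+\log\frac1\vartheta.
$$
After $\Lambda$ epochs, Theorem 3.3 brings both quantities below $1/50$. Pinsker's inequality gives $\mathrm{TV}(\rho_+Q^\Lambda,\rho_-Q^\Lambda)\le1/5$. The same theorem gives $\mathrm{TV}(\mu^YQ^\Lambda,\mu^Y)\le\Lambda\sqrt{\delta/q}\le\varepsilon/8$.

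For every $\vartheta$, the distance after the block is therefore at most $\max\{\vartheta/5,\varepsilon/8\}+\varepsilon/8$. After $i$ blocks it is at most $5^{-i}+\varepsilon/4$. So the ideal output has error at most $\varepsilon/2$.

*Moments.* At iteration $k$ of an epoch, (2) shows that the triple $(x,s,y)$ in Algorithm 3 has relative entropy at most $E_*+k\delta$ with respect to $\mu$. Under $\mu$, the vectors $x-y$ and $x-s$ are Gaussian. Convexity and dilation about the minimizer also give $\mathbb E_\mu e^{(U(x)-\min U)/2}\le2^d$.

Now use the variational formula and $|\nabla U|^2\le2\beta(U-\min U)$. The second moments of $R$ and $|\nabla U(s)|$ are $O(d+E_*+k\delta)$. Since $E_*=O(d\Lambda)$ and $\beta/\eta=O((d\Lambda)^{-1/2})$, we get $\mathbb EN_0=O(1+\sqrt{k\delta})$.

*Implementation.* Use Lemma 2.2 for conditional draws, and abort if (6) requests a level above $\Lambda$. An aborted run returns $x_{\rm init}$. Each estimate then costs $\sum_{j\le\Lambda}2^{-j}O(N_j)=O(\Lambda N_0)$ expected queries.

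Couple this run with the ideal run until they first disagree. There are $O(\Lambda^2/q)$ draws and estimates in expectation. So disagreement has probability $O(2^{-\Lambda}\Lambda^2/q)\le\varepsilon/8$. By the moment bounds, the expected cost up to the first disagreement is at most some $\mathcal B=O(\Lambda^3/q)$.

Finally, abort after $8\mathcal B/\varepsilon$ queries. By Markov's inequality this adds at most $\varepsilon/8$ to the error, and the total expected cost is at most $2\mathcal B$. Since $1/q=O(\sqrt\kappa\,d^{1/4}\Lambda)$, the theorem follows. ∎

## 5 Generalizations

Strong convexity can be replaced by convexity and a transport inequality. The inequality below holds, for example, when $P_f$ satisfies a log-Sobolev inequality with constant $1/m$.

**Theorem 5.1.** *Suppose $0\preceq\nabla^2f\preceq LI$ and $W_2^2(\rho,P_f)\le\frac2m\mathrm{KL}(\rho\|P_f)$ for all $\rho$, where $m\le L$. Given one sample from a law with relative entropy at most a known $E$, total variation error $\varepsilon$ is attainable with $\tilde O(\sqrt{L/m}\,(d+E)^{1/4})$ expected gradient queries.*

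*Proof.* Strong convexity of $U$ was used only for (1) and for the initial entropy. The transport inequality tensorizes, so $\mu^Y=\mu^X*\gamma$ satisfies $W_2^2\le2(1/\alpha+1)\mathrm{KL}$. This implies (1). Replace $d$ by $d+E$ in the definitions of $\Lambda$ and $\beta$, take $E_*=E+1$, and repeat the proof. ∎

## 6 Further Related Work

**High-accuracy sampling.** Exact simulation of diffusions gives $\tilde O(\kappa^{2/3}d^{1/3})$ queries [11], and Theorem 4.5 improves both exponents. The Gaussian cloud sampler [12] reaches dimension dependence $d^{1/5}$, without the square-root dependence on $\kappa$. For $\kappa\le2$ and constant accuracy, $d^{o(1)}$ queries suffice when computation is unrestricted [13]; see also [14]. Such methods are preferable for well-conditioned targets. A manuscript titled *Reflected proximal dynamics for accelerated high-accuracy log-concave sampling* is cited in [14]. We have not been able to consult it.

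**Entropy decay.** Accelerated entropy decay for underdamped Langevin dynamics is due to Lu [9]. Related questions for piecewise deterministic samplers are studied in [15, 16]. These works concern continuous-time processes, whereas Theorem 3.3 treats an approximately invariant discrete recurrence.

**Algorithmic ingredients.** Reflection through a conditional mean is the over-relaxation of Adler and Neal [17]. Its combination with a half oscillation and occasional resampling is from [5]. The stopping rule of GaussPush is of event-chain type [18], and moving along prescribed vectors while preserving a Gaussian law appears in [19]. The comparison of forward and reversed paths in Lemma 4.3 follows Crooks [20].

## 7 Conclusion

We showed that $\tilde O(\sqrt\kappa\,d^{1/4})$ gradient queries suffice for high-accuracy strongly log-concave sampling without a warm start. The algorithm evaluates a Chebyshev-type recurrence on a small random subset of times and compensates the deviation within a Gaussian component of the state. The factor $d^{1/4}$ comes from requiring the deviation to have norm below one. Whether it can be removed while keeping $\sqrt\kappa$ and a cold start remains open.
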